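# Limits of easy confidence interval formulas for network meta-analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kojima (2022) proposed a closed-form likelihood ratio (LR) confidence interval for network meta-analysis that needs only two estimates of the heterogeneity. This interval is a subset of the confidence set obtained by inverting the LR test. We study how far any formula can go towards that set, in the normal random effects model with known within-study covariances.

With a common heterogeneity variance, we characterize the designs whose confidence limits have a closed form as functions of the critical value. In pairwise meta-analysis, they are the designs with equal within-study variances. With ν residual degrees of freedom, the set consists of at most ν intervals under restricted maximum likelihood (REML) and at most ν+1 under maximum likelihood. Both bounds are attained at every confidence level.

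With unstructured heterogeneity and a growing number of treatments, no polynomial-time algorithm approximates the diameter of the set within a polynomial factor unless P = NP. This holds even when both heterogeneity estimates are known to be zero. When the estimates are not supplied, the REML problem remains hard on data generated by the model itself, unless NP ⊆ BPP.

## 1 Introduction

Network meta-analysis (NMA) compares several treatments by combining direct and indirect evidence. Differences between studies are usually modelled by random effects, whose covariance must often be estimated from few studies. Confidence sets based on the likelihood ratio (LR) statistic allow for the uncertainty of this estimate [1], and their coverage can be improved by Bartlett adjustment [2, 3].

These sets are costly to calculate, because the heterogeneity is re-estimated at each candidate value of the treatment effect. Kojima [4] proposed a formula that uses only the unconstrained estimate and the estimate under one null hypothesis. It is available for both maximum likelihood (ML) and restricted maximum likelihood (REML). However, it holds the constrained estimate fixed while the candidate value varies, so it generally recovers only part of the LR confidence set. We ask whether a better formula could recover the whole set, or at least its approximate size.

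Earlier work has concentrated on the estimates themselves. Gross et al. [5] counted the solutions of the likelihood equations in one-way layouts, and Henn and Hodges [6] studied multiple local maxima of restricted likelihoods. Lavine et al. [7] gave a global algorithm for models with two variances. To our knowledge, there has been no characterization of closed-form LR limits in NMA, no sharp count of the intervals in the set, and no computational lower bound.

In this paper, we give all three. The characterization uses a theorem of Rosenlicht [8], in the way that Bronstein et al. [9] used it for the Lambert function. The computational bounds are reductions from the three-terminal cut problem of Dahlhaus et al. [10]. To obtain hardness on random data, we encode the problem in the design, as Zhang et al. [11] did for sparse regression, and exploit a bias of Neyman–Scott type [12].

Section 2 describes the model and the confidence set. Sections 3 and 4 treat a common heterogeneity variance, and Section 5 treats unstructured heterogeneity. Section 6 discusses the scope of the results. The proofs are in the Appendix.

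## 2 LR statistic in the random effects meta-analysis model

### 2.1 Random effects meta-analysis model

We observe $N$ treatment contrasts,
$$y\sim\mathcal N(X\mu,\Sigma(\theta)),\qquad \Sigma(\theta)=R+G(\theta).$$
The design matrix $X$ has full column rank $p$, and the within-study covariance $R$ is known and positive definite. The parameter of interest is $\gamma=r^T\mu$ with $r\ne0$. We write $\nu=N-p$ and consider two covariance structures.

**Common heterogeneity.** Here $\Sigma=R+tG$, where $G$ is known and positive definite, $t\ge0$, and $\nu\geq 1$. This is the structure used in the simulations and the application of [4].

**Unstructured heterogeneity.** Here the between-studies covariance $V$ is any positive semidefinite $p\times p$ matrix, as in the introductory example of [4]. We need only two-arm studies. Regard $V$ as the Gram matrix of points $z_u$, one per treatment, with the reference treatment at the origin. A study $i$ comparing $u$ and $v$, with within-study variance $s_i$, then has mean $\mu_v-\mu_u$ and variance
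$$\sigma_i=s_i+\theta_{uv},\qquad \theta_{uv}=|z_u-z_v|^2 .$$

### 2.2 Confidence set and closed-form interval

Define the deviance
$$F(\mu,\theta)=\log\det\Sigma+\iota\log\det(X^T\Sigma^{-1}X)+(y-X\mu)^T\Sigma^{-1}(y-X\mu),$$
with $\iota=0$ for ML and $\iota=1$ for REML. Let $F(\gamma,\theta)$ be its minimum subject to $r^T\mu=\gamma$, and $F(\theta)$ its minimum over all $\mu$. For REML, $F(\gamma,\theta)$ corresponds to the constrained restricted likelihood of [4]. We have
$$F(\gamma,\theta)=F(\theta)+\frac{(\gamma-\hat\gamma(\theta))^2}{h(\theta)^2},\qquad h(\theta)^2=r^T(X^T\Sigma^{-1}X)^{-1}r,$$
where $\hat\gamma(\theta)$ is the weighted least squares estimate.

Put $LR(\gamma)=\min_\theta F(\gamma,\theta)-\min F$ and $D(\theta)=F(\theta)-\min F$. The minima are attained in all settings below. For a critical value $x>0$, such as $3.84$, the LR confidence set is
$$\mathcal C=\{\gamma:LR(\gamma)\le x\}=\bigcup_\theta I(\theta),\tag{2.1}$$
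where
$$I(\theta)=\{\gamma:(\gamma-\hat\gamma(\theta))^2\le h(\theta)^2(x-D(\theta))\}.$$

The Wald interval is $I(\hat\theta)$, where $\hat\theta$ is the unconstrained estimate. The closed-form LR interval of [4] is $I(\tilde\theta)$, where $\tilde\theta$ is the estimate under a null value $\gamma_0$. Each is a single member of the union (2.1).

As an example, consider a pairwise meta-analysis with equal variances and a fixed false $\gamma_0$. As $N\to\infty$, the constrained estimate tends to $t+(\gamma-\gamma_0)^2$, and $D(\tilde\theta)/N$ has a positive limit. Hence $I(\tilde\theta)$ is empty with probability tending to one. This does not arise when $\gamma_0$ is the true value, as in the simulations of [4].

## 3 Closed-form confidence limits

Assume common heterogeneity. By simultaneous diagonalization, there are $\nu+1$ independent linear combinations $u_i\sim\mathcal N(\gamma\xi_i,c_i+t)$ of the data, with $c_i>0$ and $\xi\neq0$, such that
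$$F(\gamma,t)=\log P(t)+Q(\gamma,t),\qquad Q(\gamma,t)=\sum_{i=0}^{\nu}\frac{(u_i-\gamma\xi_i)^2}{c_i+t}.\tag{3.1}$$
Here $P$ is a polynomial. For ML it is $\det(R+tG)$, of degree $a=N$. For REML it is proportional to $\prod_i(c_i+t)/h(t)^2$, of degree $a=\nu$.

We call the design *balanced* if $R=cG$ for some $c$ (ML), or if all $c_i$ have a common value $c$ (REML). In pairwise meta-analysis, both conditions mean equal within-study variances.

In a balanced design, $P\propto(c+t)^a$ and $\hat\gamma$ does not depend on $t$. Let $Z=\sum_i(u_i-\hat\gamma\xi_i)^2$. Minimizing (3.1) over $t\geq0$ gives the limits
$$\hat\gamma\pm|\xi|^{-1}\sqrt{\phi^{-1}(\phi(Z)+x)-Z},\qquad 
\phi(v)=\begin{cases}a\log c+v/c,&v\le ac,\\ a\log(v/a)+a,&v\ge ac.\end{cases}\tag{3.2}$$

For the converse we use a wide notion of formula. With the data fixed, a function of $x$ has a *closed form* if it is Liouvillian. This means that it is built from $x$ and constants by finitely many arithmetic operations, solutions of polynomial equations, exponentials and indefinite integrals. A constrained estimate is piecewise algebraic in the null value. The definition therefore allows any fixed number of constrained fits, at null values computed from earlier fits.

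> **Theorem 1.** Assume common heterogeneity, and use ML or REML.
>
> (a) In a balanced design, $\mathcal C$ is the interval with limits (3.2).
>
> (b) In any other design, the following holds for Lebesgue-almost every $y$. Take any open interval of critical values throughout which a constrained estimate of $t$ at the upper limit $U(x)=\max\mathcal C$ is positive. Then $U$ has no closed form on that interval. The same holds for the lower limit.

The positivity condition holds for all large $x$, because $F(\gamma,0)$ grows like $\gamma^2$ while $F(\gamma,\gamma^2)=O(\log|\gamma|)$. When the constrained estimate is zero, the limit is an endpoint of $I(0)$. Part (b) already applies to two studies with unequal variances.

## 4 Number of intervals in the confidence set

The deviance can have several local minima in $t$. They weight the direct and indirect evidence differently, so the corresponding intervals in (2.1) need not overlap. The next theorem gives the largest possible number of pieces.

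> **Theorem 2.** Assume common heterogeneity.
>
> (a) The set $\mathcal C$ has at most $\nu$ connected components under REML, and at most $\nu+1$ under ML.
>
> (b) For every $\nu\ge1$ and $x>0$, each bound is attained by a network of two-arm studies, on an open set of data.
>
> (c) If $x\le4$, then for every $j\ge1$ there is a pairwise meta-analysis of $4j-2$ studies in which $\mathcal C$ has at least $j$ components. This holds for either method.

Each interval $I(\theta)$ lies within one component. In the examples of (b), the formula of [4] must therefore be applied at least $\nu$ times merely to meet every component. Part (c) includes the usual 95% level.

## 5 Calculation load under unstructured heterogeneity

### 5.1 When both estimates are given

Under common heterogeneity, (2.1) can still be explored by a one-dimensional search. Under unstructured heterogeneity, the search is over configurations of the points $z_u$.

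Precise studies that agree with each other impose a large, nearly constant cost for separating two points. Discordant studies reward separation. We arrange the studies so that the reward is worth having only if three particular points can be separated cheaply. This is the three-terminal cut problem. The reward can then be tuned so that a cheap cut enlarges the confidence set without changing either estimate.

> **Theorem 3.** Fix $x>0$ and $\beta>0$, and use ML or REML with unstructured heterogeneity. Consider two-arm networks with rational data for which $V=0$ is the unique estimate, both without constraint and under $\gamma=0$. Suppose it is also known that one of the following holds:
>
> (i) $\mathcal C$ equals the closed-form interval $I(0)$;
>
> (ii) $\mathcal C$ contains an interval $N^\beta$ times as long as $I(0)$.
>
> If a polynomial-time algorithm decides which, then P = NP. This remains true with only two distinct within-study variances, and with all numerators and denominators bounded by a polynomial in $N$.

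### 5.2 When the data follow the model

The data in Theorem 3 are chosen adversarially. We can instead make the model produce the conflict. We give one treatment a truly heterogeneous effect and link it to another treatment through many intermediates, each appearing in only two studies. REML wrongly merges the points of the two treatments. The true heterogeneity then acts like the discordant studies of Section 5.1.

> **Theorem 4.** Fix $x>0$ and $\beta>0$, and use REML with unstructured heterogeneity. Consider two-arm networks with rational within-study variances in which every study lies on a cycle. Let $y$ be drawn from the model with $\mu=0$ and with a matrix $V$ whose only nonzero entry is a diagonal entry equal to 1.
>
> Suppose that, in every such case, a randomized polynomial-time algorithm finds the diameter of $\mathcal C$ within a factor $N^\beta$ with probability at least $2/3$. Then NP ⊆ BPP. The same holds for the length of the Wald interval.

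The probability is over both the data and the algorithm. The algorithm may read as many binary digits of $y$ as its running time permits, and it may be told the true parameters.

## 6 Discussion

Under common heterogeneity, the formula of [4] can be replaced by an exact closed form, valid at all levels, only in balanced designs. Numerical methods should search over the heterogeneity variance, as in (2.1), because searching outwards from the point estimate can miss components. Theorem 1 and Theorem 2(a) also apply after a Bartlett adjustment by a positive factor evaluated at $\hat\theta$, since for fixed data this only rescales $x$.

Under unstructured heterogeneity, knowing both estimates does not make even the order of magnitude of the diameter efficiently computable, unless P = NP. Without the estimates, the REML problem is hard even when the model is correct.

The results have limits. Theorem 1 concerns formulas in which the critical value is a variable, as it is in [4]. Theorems 3 and 4 use large networks with very unequal study sizes, and do not show that small published networks are hard. We have not proved hardness when the data follow the model and the estimates are also supplied. We have not treated the inversion of the score test.

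## Appendix

### A.1 Proof of Theorem 1

Part (a) was derived in Section 3. For (b) we use the following case of the theorem in [8].

> **Rosenlicht's theorem.** Let $\mathbb K$ be a differential field of characteristic zero. Let $f\neq0$ and $g$ lie in a Liouvillian extension with the same constants, and let $f'/f=g'$. If $\mathbb K(f,g)$ is algebraic over both $\mathbb K(f)$ and $\mathbb K(g)$, then $f$ and $g$ are algebraic over $\mathbb K$.

Suppose that $U$ has a closed form on an interval as in the theorem. We may shrink the interval so that $U$ is analytic. Since $LR(U(x))=x$, the function $U$ is injective.

A positive constrained estimate solves
$$F_t(\gamma,t)=\frac{P'(t)}{P(t)}-\sum_i\frac{(u_i-\gamma\xi_i)^2}{(c_i+t)^2}=0\tag{A.1}$$
at $\gamma=U(x)$. On a smaller interval, the solutions form finitely many analytic branches $t(x)$, each algebraic over $\mathbb C(U)$. One branch is a positive constrained estimate for uncountably many $x$. By analyticity it satisfies
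$$P(t(x))=\exp\{x+\min F-\rho(x)\},\qquad \rho(x)=Q(U(x),t(x)),$$
identically. It is not constant, because (A.1) has at most two roots $\gamma$ for each $t>0$. Both $U$ and $\rho$ are algebraic over $\mathbb C(t)$.

*Case 1: $\rho$ is not constant.* Then $t$ is algebraic over $\mathbb C(\rho)$. Rosenlicht's theorem applies with $\mathbb K=\mathbb C(x)$, $f=P(t)$ and $g=x-\rho$, so $f$ and $g$ are algebraic functions of $x$. On their compact Riemann surface, $df/f$ has a nonzero residue because $f$ is not constant. But $dg$ has no residues, a contradiction.

*Case 2: $\rho$ is constant.* As a quadratic in $\gamma$, $F_t$ has discriminant asymptotic to $4a|\xi|^2t^{-3}$ as $t\to\infty$. This is not a square in $\mathbb C(t)$, so $F_t$ is irreducible. It shares a root with the quadratic $Q-\rho$, so the two are proportional. Writing $H=h^2$ and comparing leading coefficients gives $F_t=-(H'/H)(Q-\rho)$.

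Evaluate this at $\gamma=\hat\gamma(t)$, and put $Q_0(t)=Q(\hat\gamma(t),t)$. We obtain
$$\frac{(HQ_0)'}{H}=\rho\frac{H'}H-\frac{P'}P.\tag{A.2}$$
As $t\to\infty$, the left side is $O(t^{-2})$ and the right side is $(\rho-a)/t+O(t^{-2})$. Hence $\rho=a$, and the right side does not depend on the data.

If the right side vanishes identically, then $H^a\propto P$. The rational function $H$ then has no poles, so $H\propto c+t$ and $P\propto(c+t)^a$. By the expressions for $P$ in Section 3, the design is balanced.

Otherwise, fix $t>0$ at which the right side is nonzero. Equation (A.2) says that a quadratic form in $y$ equals a nonzero constant. This confines $y$ to a null set depending only on the design. The lower limit is handled by replacing $y$ with $-y$. ∎

### A.2 Proof of Theorem 2

**Upper bound.** Diagonalizing the covariance of the residuals gives
$$F(t)=\log P(t)+\sum_{j=1}^\nu\frac{w_j^2}{d_j+t}.$$
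For REML, $P\propto\prod_j(d_j+t)$. For ML, $P\propto\prod_i(s_i+t)$, where the $s_i$ are the eigenvalues of $G^{-1}R$. In both cases $0<d_j\le\max_i s_i$.

For REML, $F'(t)\prod_j(d_j+t)^2$ is a polynomial of degree $2\nu-1$. For ML, it is such a polynomial plus $\sum_i e_i/(s_i+t)$, where $e_i=\prod_j(d_j-s_i)^2\ge0$. If some $e_i>0$, its derivative of order $2\nu$ is positive for $t>0$. By Rolle's theorem, $F'$ has at most $2\nu$ positive zeros for ML. For REML it has at most $2\nu-1$.

If $\{t\ge0:D(t)\le x\}$ has $j$ components, then $F'$ has at least $2j-2$ positive zeros. Over each component, the union of the $I(t)$ is an interval. This proves (a).

**Adding a component.** Join two treatments by internally disjoint routes, and let $\gamma$ be their difference. Route $i$ is a chain of $\ell_i$ studies, each with within-study variance $s_i$, whose outcomes sum to $Y_i$. Then
$$Q(\gamma,t)=\sum_i\frac{(Y_i-\gamma)^2}{\ell_i(s_i+t)}.$$
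Say that the network has $j$ *wells* if there are points $\gamma_1<\gamma_1'<\dots<\gamma_j<\gamma_j'$ with $LR(\gamma_i)<x<LR(\gamma_i')$. This condition is open in the data and implies at least $j$ components. If $\deg P\ge1$, then $LR(\gamma)\to\infty$ as $\gamma\to\infty$, so there is at least one well.

Take a network with $j$ wells, and mark its quantities with subscript 0. Let $a_0=\deg P_0\ge1$ and $b_0=\sum_i1/\ell_i$. Add $q$ identical routes with length $\ell$, within-study variance $S$ and total outcome $Y\ge0$. Put $b_1=q/\ell$ and $\Lambda=1+b_1/b_0$, and let $a$ be the new degree of $P$.

*Claim. If $a\log\Lambda>x$, then for large $S$ and suitable $Y$ the new network has $j+1$ wells.*

Up to an irrelevant constant factor, $P/P_0$ equals $(1+t/S)^{q\ell}$ for ML. For REML it equals $(1+t/S)^q\{1+b_1h_0(t)^2/(S+t)\}$. Let $\pi(t)$ be the logarithm of this expression. Since $h_0(t)^2=t/b_0+O(1)$, we have
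$$0\le\pi(t)\le O(\log(1+t/S))+o(1)\qquad(S\to\infty).$$

Put $\Omega=b_1Y^2/S$ and restrict it to $[0,2a_0\log S]$. Because $\hat\gamma_0(t)$ is bounded, uniformly in $t$ and $\Omega$,
$$F(t)=F_0(t)+\pi(t)+\frac{b_1(Y-\hat\gamma_0(t))^2}{S+t+b_1h_0(t)^2}
=F_0(t)+\pi(t)+\frac{\Omega}{1+\Lambda t/S}+o(1).\tag{A.3}$$

Let $F_-$ and $F_+$ be the minima over $t\le\sqrt S$ and $t\ge\sqrt S$. We have $F_0(t)=a_0\log t+O(1)$ for $t\geq1$. Using $t=S\log S$ for the upper bound, we get
$$F_-=\min F_0+\Omega+o(1),\qquad \tfrac12a_0\log S-O(1)\le F_+\le(a_0+o(1))\log S.$$
By continuity we can choose $\Omega$ so that $F_-=F_+$. Then $\Omega\to\infty$ and $\Omega\le(a_0+o(1))\log S$. For every fixed $\gamma$,
$$\min_{t\le\sqrt S}F(\gamma,t)-\min F\longrightarrow LR_0(\gamma).\tag{A.4}$$

Now let $t\ge\sqrt S$ satisfy $D(t)\le x$. By (A.3),
$$a_0\log t\le\Omega\,\frac{\Lambda t/S}{1+\Lambda t/S}+O(1).$$
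Since $\log t\ge\frac12\log S$, this first shows that $t/S$ is bounded away from zero. Then $\log t\ge\log S-O(1)$, and the same inequality forces $t/S\to\infty$.

Fix $\Lambda'<\Lambda$ with $a\log\Lambda'>x$. For these $t$ and fixed $\gamma$,
$$Q(\gamma,t)\ge(1-o(1))\frac{b_1Y^2}{t},\qquad \min_{\gamma'}Q(\gamma',t/\Lambda')=(1+o(1))\frac{\Lambda'}{\Lambda}\frac{b_1Y^2}{t}.$$
The roots of $P$ lie in $[-S,0)$, so $\log P(t)-\log P(t/\Lambda')\to a\log\Lambda'$. Therefore $F(\gamma,t)>\min F+x$ for large $S$. This inequality also holds trivially when $D(t)>x$.

Together with (A.4), this shows that the old wells persist. The minimizer belonging to $F_+$ has $\hat\gamma\sim b_1Y/(b_0+b_1)\to\infty$, which supplies a new well. The claim follows.

**Examples.** For (b), fix an integer $b>e^x$ and use single routes of lengths $b^\nu,b^{\nu-1},\dots,1$, in that order. Each step has $\Lambda\ge b$. Start with one route for ML, and with two routes for REML. This gives $\nu+1$ and $\nu$ wells, respectively.

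For (c), start with two direct studies and repeatedly add four more. If there are currently $n$ studies, then
$$a\log\Lambda\ge(n+3)\log(1+4/n)\ge\frac{4(n+3)}{n+2}>4.\qquad∎$$

### A.3 A network that encodes a cut problem

A three-terminal cut of a multigraph is a set of edges whose removal separates three given vertices A, B and C from each other. Let OPT be its minimum size. The reduction from maximum cut in [10], with the hardness of approximation in [13], gives the following fact.

> For some absolute $\epsilon_0>0$, given a multigraph and an integer $\kappa_0\ge1$, it is NP-hard to distinguish $\mathrm{OPT}\le\kappa_0$ from $\mathrm{OPT}\ge(1+\epsilon_0)\kappa_0$.

Add $8\kappa_0$ edges AB and $\kappa_0$ edges AC, and discard components containing no terminal. Put $\kappa=10\kappa_0$ and $\epsilon=\min(\epsilon_0/80,1/100)$. We obtain a connected multigraph $\Gamma$ with $n\ge\kappa/2$ edges, of which at least $4\kappa/5$ join A and B. The two cases become
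$$\text{YES: }\mathrm{OPT}\le\kappa,\qquad\text{NO: }\mathrm{OPT}\ge(1+8\epsilon)\kappa.$$
We may assume that $n$ is large. The vertices are treatments, A is the reference, and $\gamma=\mu_B-\mu_A$.

Let $k(t)=\log(1+t)-t/(1+t)\ge0$. For $0\le\tau\le1$, define the reward
$$g_\tau=\frac{\tau\theta_{AB}}{1+\theta_{AB}}-k(\theta_{AB})-k(\theta_{AC})-k(\theta_{BC}),\qquad g=g_1 .$$
Clearly $g_\tau\le g\le\min(\theta_{AB},1)$. The function $g$ attains a maximum $g^*$. Taking $\theta_{AB}=1$ and $z_C$ at the midpoint shows that $g^*>0.26$.

If $z_C$ equals $z_A$ or $z_B$, then $g\le1-2\log(3/2)<0.19$. The function $v\mapsto k(v^2)$ is 1-Lipschitz. Hence, with $\delta=1/200$,
$$g\le\tfrac34g^*\quad\text{whenever two terminals are within distance }\delta.\tag{A.5}$$

Fix an integer $\lambda\ge3/\epsilon$, to be taken large depending on $\beta$. Put
$$s=n^{-\lambda},\qquad L=\log(1/s),\qquad K=n^4,$$
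and choose an even integer $m$ with
$$1+3\epsilon\le\frac{mg^*}{\kappa KL}\le1+4\epsilon.$$
Thus $\kappa KL\le m\le4\kappa KL=O(n^5\log n)$. Define the costs
$$T=\sum_{e\in\Gamma}\log(1+\theta_e/s),\qquad T_1=\sum_{e\in\Gamma}k(\theta_e/s)\le T.$$

**Lemma.**

(a) In a YES instance, some configuration has $g=g^*$ and $(1+\epsilon)KT\le mg^*$. It satisfies $\theta_{AB}>\delta^2$.

(b) In a NO instance, $\theta_{AB}\ge\delta^2$ implies $mg\le(1-\epsilon)KT_1$.

(c) In every instance, $\theta_{AB}\le\delta^2$ implies both $mg\le KT/2$ and $mg\le KT_1/2+1$.

*Proof.* (a) Remove an optimal cut and place the terminals at a maximizer of $g$. Place each component at its terminal, or at $z_A$ if it has none. Then $T\le\kappa(L+O(1))\le(1+\epsilon)\kappa L$, and $\theta_{AB}\geq g^*$.

(b) An edge of length at least $\delta/n$ contributes at least $L-2\log(n/\delta)-1\ge(1-\epsilon)L$ to $T_1$. If the terminals are pairwise at least $\delta$ apart, these edges form a three-terminal cut. Then $T_1\ge(1-\epsilon)(1+8\epsilon)\kappa L$, while $mg\le(1+4\epsilon)\kappa KL$.

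Otherwise, the edges AB give $T_1\ge\frac45(1-\epsilon)\kappa L$, while (A.5) gives $mg\le\frac34(1+4\epsilon)\kappa KL$. Since $\epsilon\le1/100$, the assertion holds in both cases.

(c) By concavity,
$$\tfrac45\kappa\log(1+\theta_{AB}/s)\ge\tfrac45\kappa\,\theta_{AB}\,\delta^{-2}\log(1+\delta^2/s)\ge32\kappa L\theta_{AB}\ge8mg/K.$$
This gives the first bound. It also gives the second when $\theta_{AB}\ge s$, because $k(t)\ge\frac14\log(1+t)$ for $t\ge1$. When $\theta_{AB}<s$, we have $mg\le ms\le1$. ∎

We also need a bound valid in every two-arm network:
$$h(V)^2\ge\theta_{AB}/N.\tag{A.6}$$
Indeed, $h^{-2}$ is the minimum of $\sum_i(X\mu)_i^2/\sigma_i$ subject to $\mu_B-\mu_A=1$. If $\theta_{AB}>0$, the choice $\mu_u=\langle z_u,z_B-z_A\rangle/\theta_{AB}$ makes each term at most $1/\theta_{AB}$.

### A.4 Proof of Theorem 3

On each edge of $\Gamma$, put $K$ studies with within-study variance $s$ and outcome 0. On each of the pairs AB, AC and BC, put $m$ further studies with within-study variance 1. Their outcomes are $\pm\sqrt{1+\tau}$ on AB and $\pm1$ on the other two pairs, with each sign used equally often. Then $N\le n^6$.

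By symmetry, the weighted least squares estimate of $\mu$ is 0 for every $V$. The constraint $\gamma=0$ therefore does not affect the estimate of $V$. Direct substitution gives
$$F(V)-F(0)=KT-mg_\tau-J.\tag{A.7}$$
Here $J=0$ for ML. For REML, $J$ is the decrease in $\log\det(X^T\Sigma^{-1}X)$ from $0$ to $V$.

Along a path in $\Gamma$, the Cauchy–Schwarz inequality gives $\theta_{uv}\le n\sum_e\theta_e$. Thus every study has $1\le\sigma_i/s_i\le e^{nT}$. Since $p\le n$, it follows that
$$0\le J\le n^2T,\qquad h(V)^2\le e^{nT}h(0)^2.$$
By the Lemma,
$$F(V)-F(0)\ge(\epsilon K-n^2)T\ge xnT\tag{A.8}$$
whenever $\theta_{AB}\le\delta^2$, and for all $V$ in a NO instance. Also, $T>0$ unless $V=0$.

*NO instances.* For every $\tau$, (A.8) shows that 0 is the unique estimate. It also gives
$$h(V)^2(x-D(V))_+\le x\,h(0)^2e^{nT}(1-nT)_+\le x\,h(0)^2.$$
All intervals $I(V)$ are centred at 0, so $\mathcal C=I(0)$.

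*YES instances.* Let $f(\tau)$ be the infimum of (A.7) over $\theta_{AB}\ge\delta^2$. It is $m$-Lipschitz. We have $f(0)>x$ because $g_0\le0$, and $f(1)<0$ by part (a) of the Lemma. Hence $f$ takes the value $x/4$.

Let $\sqrt{1+\tau}$ run over a rational grid of $O(m)$ points, with denominators $O(m)$, such that every number in $[0,1]$ is within $x/(8m)$ of a grid value of $\tau$. At some grid value, $x/8\le f(\tau)\le3x/8$.

For this value, $f(\tau)>0$ and (A.8) show that 0 is still the unique estimate. However, some $V$ has $\theta_{AB}\ge\delta^2$ and $D(V)\le x/2$. By (A.6) and $h(0)^2\le s$, the interval $I(V)$ is at least $\delta/\sqrt{2Ns}$ times as long as $I(0)$. This ratio exceeds $N^\beta$ when $\lambda$ is large.

Run the supposed algorithm at every grid value, stopping it at its time bound. It never answers (ii) in a NO instance, and it does so at least once in a YES instance. This solves the cut problem in polynomial time. ∎

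### A.5 Proof of Theorem 4

**Design.** Start with the design of A.4, without its outcomes. Add a treatment B′, and move the $m$ unit-variance studies on AB to AB′. Add $M=m^6$ intermediate treatments. Compare each once with B and once with B′, using within-study variance $s'=m^{-2}$. Every study lies on a cycle, and $N\le n^{31}$ for large $n$.

Generate the data with $\mu=0$, with $z_{B'}$ a unit vector, and with all other points at the origin. Below, $\mu$ and $z$ denote arguments of the deviance. All stochastic error terms are uniform in these arguments as $n\to\infty$.

**Step 1: the intermediate treatments.** Let $\sigma_1,\sigma_2$ be the variances of the two studies at intermediate treatment $j$. Let $w_j\sim\mathcal N(0,1+2s')$ be the sum of their outcomes, oriented from B to B′.

Eliminating treatment $j$ from $X^T\Sigma^{-1}X$ by a Schur complement extracts the determinant factor $1/\sigma_1+1/\sigma_2$. It leaves one edge BB′ with variance $v_j=\sigma_1+\sigma_2$. After minimizing over $\mu_j$, the two studies and this factor contribute
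$$\log v_j+(w_j-\eta)^2/v_j,\qquad \eta=\mu_{B'}-\mu_B .$$
By moving the points $z_j$, the $v_j$ can be chosen independently in $[2s'+\theta_{BB'}/2,\infty)$.

For $u\ge2s'$, put
$$\psi_u(w)=\min_{v\ge u}(\log v+w^2/v),\qquad \Psi(\eta,u)=\sum_{j=1}^M\psi_u(w_j-\eta).$$
The function $\psi_u$ equals $\log u+w^2/u$ for $w^2\le u$, and $1+\log w^2$ otherwise. It is nondecreasing in $u$ and in $|w|$, and it is $2m$-Lipschitz in $w$.

The $L^1$ distance between the empirical and true distribution functions of the $w_j$ has expectation $O(M^{-1/2})$. Integration by parts therefore gives
$$\sup_{\eta,\;u\ge2s'}\left|M^{-1}\Psi(\eta,u)-E\psi_u(w_1-\eta)\right|=O_p(m^{-2}).\tag{A.9}$$

Let $\eta^*$ minimize $\Psi(\cdot,2s')$, with minimum $\Psi^*$. The expectation in (A.9) is nondecreasing in $|\eta|$, by symmetry and unimodality of the normal density. For $u=2s'$ it converges to $1+E\log(W-\eta)^2$, where $W$ is standard normal. This limit is strictly increasing in $|\eta|$, so $\eta^*\to0$ in probability.

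If $u\ge\frac52s'$ and $|w|\le1/m$, then $\psi_u(w)-\psi_{2s'}(w)\ge\log\frac54-\frac1{10}>\frac1{10}$. The event $|w_1|\le1/m$ has probability at least $1/(2m)$. Thus, for every $\eta$ and every $u\geq\frac52s'$,
$$E\psi_u(w_1-\eta)\ge E\psi_{2s'}(w_1)+\frac1{20m}.$$
By (A.9), with probability tending to one,
$$\Psi(\eta,2s'+\theta_{BB'}/2)\ge\Psi^*+m^4\quad\text{whenever }\theta_{BB'}\ge s'.\tag{A.10}$$
The left side is always at least $\Psi^*$.

**Step 2: the remaining terms.** On each edge of $\Gamma$, take the sum of squared outcomes, either about their mean or about zero, and divide by $s$. The absolute deviations of these quantities from $K$ sum to $O_p(n\sqrt K)=o_p(m)$. For the unit-variance studies on AC, BC and AB′, the sums of squares are $m$, $m$ and $2m$, up to $o_p(m)$.

Let $\mathcal L$ be the matrix left by the Schur complements. Hadamard's inequality gives
$$\log\det\mathcal L\le(n+1)\log(N/s)=o(m).$$
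By the matrix-tree theorem, $\det\mathcal L$ is at least the product of the inverse variances along any spanning tree. Using a spanning tree of $\Gamma$ and one study AB′ gives
$$\log\det\mathcal L\ge-T_1-n-\log(1+\theta_{AB'}).$$

Put $F^\circ=nK(1+\log s)+4m+\Psi^*$. Given any configuration on $\Gamma$, take $z_{B'}=z_B$, $\mu=0$ on $\Gamma$, $\mu_{B'}=\eta^*$, and the optimal $v_j$. This gives
$$\min F\le F^\circ+KT_1-mg+o_p(m).\tag{A.11}$$
In particular, the configuration $z=0$ gives $\min F\le F^\circ+o_p(m)$.

For a lower bound, let $g'$ denote $g$ with $\theta_{AB'}$ in place of $\theta_{AB}$. Let $\bar y$ be the mean of the $K$ outcomes on one edge AB. Split the sum of squares in each group into a part about the group mean and a nonnegative remainder. Discarding all remainders except the one on this edge, we obtain
$$\begin{aligned}F(\mu,V)-F^\circ\ge{}&(K-1)T_1-mg'-\log(1+\theta_{AB'})+\frac{K(\gamma-\bar y)^2}{s+\theta_{AB}}\\&+\Psi(\eta,2s'+\theta_{BB'}/2)-\Psi^*-o_p(m).\end{aligned}$$

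Since $g'\le2-\log(1+\theta_{AB'})$, (A.10) makes the right side at least $m^4-3m$ when $\theta_{BB'}\ge s'$. Hence, with probability tending to one, every $(\mu,V)$ with $F(\mu,V)\le\min F+x$ has $|z_B-z_{B'}|<1/m$.

At such points $m|g-g'|\le1$, because $v\mapsto v^2/(1+v^2)-k(v^2)$ is 1-Lipschitz. Also $\log(1+\theta_{AB'})\le T_1+2$. All these points therefore satisfy
$$F(\mu,V)-F^\circ\ge(K-2)T_1-mg+\frac{K(\gamma-\bar y)^2}{s+\theta_{AB}}-o_p(m).\tag{A.12}$$

**Step 3: the two cases.** In a NO instance, parts (b) and (c) of the Lemma, with (A.11) and (A.12), give
$$(\epsilon K-2)T_1+\frac{K(\gamma-\bar y)^2}{s+\theta_{AB}}=o_p(m)$$
uniformly over these points. Since $T_1\ge\frac45\kappa\,k(\theta_{AB}/s)$ and $m\le4\kappa KL$, we get $k(\theta_{AB}/s)=o_p(L)$. With probability tending to one, it follows that $s+\theta_{AB}\le\sqrt s$ and $|\gamma-\bar y|\le ns^{1/4}$. The diameter of $\mathcal C$, and hence the length of the Wald interval, is then at most $2ns^{1/4}$.

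In a YES instance, part (a) of the Lemma and (A.11) give
$$\min F\le F^\circ-\frac{\epsilon}{1+\epsilon}\,mg^*+o_p(m).$$
By part (c) and (A.12), a minimizer with $\theta_{AB}\le\delta^2$ would have $F\ge F^\circ-o_p(m)$. Thus, with probability tending to one, every minimizer has $\theta_{AB}>\delta^2$. By (A.6), the Wald interval has length at least $2\delta\sqrt{x/N}$, and it is contained in $\mathcal C$.

For large $\lambda$, the ratio of the two bounds exceeds $N^{2\beta}$. The design can be built in polynomial time. Any polynomial number of digits of the normal data can be sampled in polynomial time, with total variation error $o(1)$. The supposed algorithm therefore distinguishes YES from NO with probability at least $2/3-o(1)$, and repetition gives NP ⊆ BPP. ∎

## References

1. Hardy RJ, Thompson SG. A likelihood approach to meta-analysis with random effects. *Stat Med* 1996;15:619–629.
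2. Noma H, Nagashima K, Maruo K, Gosho M, Furukawa TA. Bartlett-type corrections and bootstrap adjustments of likelihood-based inference methods for network meta-analysis. *Stat Med* 2018;37:1178–1190.
3. Michael H. Bartlett adjustment for Gaussian random effects meta-analysis. arXiv:2606.14837, 2026.
4. Kojima M. Easy confidence interval formulas for network meta-analysis and adjustment of confidence intervals for a small number of studies. arXiv:2201.03657, 2022.
5. Gross E, Drton M, Petrović S. Maximum likelihood degree of variance component models. *Electron J Stat* 2012;6:993–1016.
6. Henn L, Hodges JS. Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. *Int Stat Rev* 2014;82:90–105.
7. Lavine M, Bray A, Hodges J. Approximately exact calculations for linear mixed models. *Electron J Stat* 2015;9:2293–2323.
8. Rosenlicht M. On the explicit solvability of certain transcendental equations. *Publ Math IHÉS* 1969;36:15–22.
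9. Bronstein M, Corless RM, Davenport JH, Jeffrey DJ. Algebraic properties of the Lambert W function from a result of Rosenlicht and of Liouville. *Integral Transforms Spec Funct* 2008;19:709–712.
10. Dahlhaus E, Johnson DS, Papadimitriou CH, Seymour PD, Yannakakis M. The complexity of multiterminal cuts. *SIAM J Comput* 1994;23:864–894.
11. Zhang Y, Wainwright MJ, Jordan MI. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proceedings of COLT*, 2014.
12. Neyman J, Scott EL. Consistent estimates based on partially consistent observations. *Econometrica* 1948;16:1–32.
13. Arora S, Lund C, Motwani R, Sudan M, Szegedy M. Proof verification and the hardness of approximation problems. *J ACM* 1998;45:501–555.
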